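# The Complexity of Tuning the Exponent in Greedy Power Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Power Density maximizes a monotone submodular function $f$ on $n$ elements, with costs in $[1,r]$ and budget $b$, by repeatedly adding an element of largest $f(u\mid S)/c(u)^\theta$. We ask how hard it is to choose the exponent $\theta\in[0,1]$. For additive objectives there are only $O(n^2)$ cases to try. For weighted coverage objectives, we show that the digits of $\theta$ can dictate the entire output.

For each fixed $m=\lfloor b/r\rfloor$, it is NP-hard to attain a $1-(m/(m+1))^m+\varepsilon$ fraction of the value of the best exponent. These bounds, $1/2,5/9,\ldots$, all lie below $1-1/e$, so unless P = NP, tuning the heuristic is harder than solving the original problem. Learning $\theta$ to additive error $\varepsilon$ takes $\Theta(k\log(n/k)/\varepsilon^2)$ sample instances, where $k=\lfloor b\rfloor$, for $r>1$, non-integer $b$ and $3\le k\le n/3$.

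Independent noise in the costs removes both obstacles. If each $\log_r c(u)$ has density at most $\kappa$, the expected number of outputs over $\theta\in[\theta_0,1]$ is at most $1+nk\kappa\ln(1/\theta_0)$. This is tight up to a constant for $r$ near 1 and a wide range of the other parameters.

**CCS Concepts:** Mathematics of computing → Submodular optimization and polymatroids.

**Keywords:** submodular maximization; knapsack constraint; parameter tuning; smoothed analysis

## 1 Introduction

Summarization, sensor placement and recommendation all ask for a valuable subset of limited cost. The standard model is monotone submodular maximization under a knapsack constraint (SMK): maximize $f(S)$ over $S\subseteq V$ subject to $c(S)\le b$. Sviridenko [13] attains the optimal ratio $1-1/e$ in polynomial time, and Jiang et al. [10] attain it with $O(n^2)$ value queries. Plain greedy rules remain attractive for their simplicity. The better of density greedy and the best singleton has ratio exactly $\beta^\star\approx0.42944$ [5].

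Cheng and Tang [7] study Greedy Power Density (GPD), which divides marginal gains by $c(u)^\theta$. They bound its ratio in terms of $r$, $b$ and $\theta$. Their bound is largest at $\theta=0$ or $\theta=1$, so their algorithm uses only these two exponents. On a particular instance, however, an interior exponent can do much better.

Choosing such a parameter is the subject of data-driven algorithm design. Gupta and Roughgarden [9] treat this very rule for additive objectives, where it has $O(n^2)$ behaviors and pseudo-dimension $O(\log n)$. Their analysis of adaptive greedy rules depends on the number of values an element's attributes can take, and a submodular marginal gain can take exponentially many. The smoothed analyses of greedy rules in [2, 9] likewise start from polynomially many candidate breakpoints.

This leaves a basic question: *how hard is it to find, or to learn, a good exponent when the objective is submodular?*

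**Contributions.** Our first contribution is a hardness result. We give a small perturbation of an instance under which GPD decodes its output from the ternary digits of $\theta$. It follows that, for each fixed $m=\lfloor b/r\rfloor$, approximating the value of the best exponent within $1-(m/(m+1))^m+\varepsilon$ is NP-hard. Unless P = NP, the best polynomial-time tuning ratio is therefore $1-1/e-\Theta(1/m)$. The reduction uses exponentially small weights of polynomial bit length.

We then determine the sample complexity of learning $\theta$. For $r>1$, non-integer $b$ and $3\le k\le n/3$, it is $\Theta(k\log(n/k)/\varepsilon^2)$. For $k=\Theta(n)$, the dependence on $n$ is linear, compared with logarithmic for additive objectives.

Finally, we prove that independently perturbed costs give polynomially many runs in expectation on $[\theta_0,1]$, for every objective. This yields an exact tuning algorithm and logarithmic sample complexity. A matching lower bound on the number of runs holds in the parameter range of Theorem 2.10.

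Two results on clustering are close in spirit. Balcan et al. [4] exhibit a one-parameter linkage family of linear pseudo-dimension. Balcan, Dick and White [3] bound the expected number of breakpoints of a seeding rule that draws fresh randomness at every step. In our setting the same random costs govern all steps, and we handle this dependence with the isolation argument of [12, 6].

Theorem 2.1 of [7] also states a $1/2$ barrier for $\lfloor b/r\rfloor=1$, for a different task. We do not use it. The function in its proof is not submodular, since $w^\star$ gains 0 on $\{x\}$ and 1 on $\{x,\ell^\star\}$ for any third element $x$.

## 2 Theoretical Results

Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$, and $f(u\mid S):=f(S\cup\{u\})-f(S)$. Costs lie in $[1,r]$ with $r>1$, so feasible sets have at most $k:=\lfloor b\rfloor$ elements. In a *coverage function*, each element covers some weighted points, and $f(S)$ is the total weight covered by $S$.

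**Algorithm 1** Greedy Power Density (GPD) [7]

```
Input: θ
1: S ← ∅
2: while some u ∉ S has c(S) + c(u) ≤ b do
3:     add such a u maximizing f(u | S)/c(u)^θ   (ties: lowest index)
4: return S
```

The *run* at $\theta$ is the sequence of added elements, and $G(\theta)$ is the output. Let $\mathrm{TUNE}:=\max_{\theta\in[0,1]}f(G(\theta))$. An *$\alpha$-tuner* returns an exponent $\theta$, together with $G(\theta)$, such that $f(G(\theta))\ge\alpha\cdot\mathrm{TUNE}$.

### 2.1 Hardness Results

On $W=\{1,\ldots,N\}$, define
$$a_u:=3^{-u},\qquad a(S):=\sum_{u\in S}a_u<\tfrac12,\qquad g(S):=a(S)-\tfrac12a(S)^2.$$
The function $g$ is a coverage function. Each pair $u,v$ shares a point of weight $a_ua_v$, and each $u$ has a private point of weight $a_u(1-a(W)+a_u/2)$.

**Lemma 2.1 (Steering).** *Let $f_0$ be monotone submodular on $W$, with $f_0(\emptyset)=0$ and all singleton values at most 1. For $0<\eta<9^{-N-1}$, put $f=f_0+\eta g$ and $c(u)=1+\eta a_u$. Suppose $f_0(T)=|T|$, and let $\theta=1-a(T)$. For each $t\in T$ and $S=\{u\in T:u<t\}$, the element $t$ uniquely maximizes $f(u\mid S)/c(u)^\theta$ over $W\setminus S$.*

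*Proof.* The $f_0$-gains along $T$ are at most 1 and sum to $|T|$. Hence $f_0(t\mid S)=1\ge f_0(u\mid S)$ for all $u$. It therefore suffices to show that $t$ uniquely maximizes
$$D_u:=(1+\eta g(u\mid S))(1+\eta a_u)^{-\theta}.$$

Let $x=a(T\setminus S)=1-\theta-a(S)$. Then $g(u\mid S)-\theta a_u=a_ux-a_u^2/2$. Using $1-\theta z\le(1+z)^{-\theta}\le1-\theta z+z^2$ for $z\ge0$, we obtain
$$\Big|D_u-1-\frac\eta2\big(x^2-(x-a_u)^2\big)\Big|\le\eta^2.$$

We have $a_t\le x<3a_t/2$, while every $u\ne t$ has $a_u\le a_t/3$ or $a_u\ge3a_t$. Thus $|x-a_u|\ge|x-a_t|+2a_t/3$. It follows that
$$D_t-D_u\ge2\eta\,9^{-N-1}-2\eta^2>0.\qquad\square$$

**Theorem 2.2.** *For every $r>1$, non-integer $b>1$ and $n\ge k$, there is a coverage instance in which each of the $\binom nk$ sets of size $k$ equals $G(\theta)$ for some $\theta\in(1/2,1]$.*

*Proof.* Apply Lemma 2.1 with $f_0(S)=|S|$ and $\eta\le\min\{r-1,b-k\}$. The feasible sets are exactly those of size at most $k$, so $G(1-a(T))=T$ whenever $|T|=k$. □

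Define $\alpha_m:=1-(m/(m+1))^m$, so that $\alpha_1=1/2$ and $\alpha_2=5/9$. The next reduction lets GPD escape a bad sequence of choices only if it first finds an exact cover.

**Theorem 2.3.** *Fix an integer $m\ge1$ and $\varepsilon\in(0,1)$. Unless P = NP, there is no polynomial-time $(\alpha_m+\varepsilon)$-tuner for explicitly given coverage instances with $\lfloor b/r\rfloor=m$.*

*Proof.* We reduce from Exact Cover by 3-Sets. The input is a set $U$ of $3q$ points and a family $W$ of $N\ge q$ triples. By adding three new points and one triple, we may assume that every exact cover contains triple 1. Set
$$H=\Big\lceil\frac{(m+1)(N+2)}\varepsilon\Big\rceil,\quad L=(4H)^{12},\quad\omega=L^{-3/4},\quad w=\frac{1-(m+1)\omega}{3m}.$$
Note that $w\ge(q+1)\omega$ and $L\ge N+1+m(q+1)$.

*Construction.* The ground set consists of the triples, *prizes* $p_0,\ldots,p_m$ of cost $L$, and *decoys* $d_1,\ldots,d_m$ of cost $r=L+q+1$. The budget is $b=(m+1)L+q+1/2$, so $\lfloor b/r\rfloor=m$. A coverage function $f_0$ has the following points.

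- There is a grid of points $(z_0,\ldots,z_m)\in\{0,\ldots,m\}^{m+1}$, with equal weights summing to $H$. Prize $p_j$ covers those with $z_0=j$, and decoy $d_i$ covers those with $z_i=0$.
- There are $m$ copies of $U$, with weight $w$ per point. A triple covers its three points in every copy, and $d_i$ covers all of copy $i$.
- Each triple shares a separate point of weight $\omega$ with each prize.
- Each decoy has a private point of weight $(N-q)\omega$.

Every triple has $f_0$-value 1. Let $f(S)=f_0(S)+\eta g(S\cap W)$ and give triple $u$ cost $1+\eta a_u$, where $\eta=\min\{\omega,9^{-N-2}\}$. All numbers have polynomial bit length. The total weight outside the grid is at most $q+1\le\varepsilon H/2$, so every gain is at most $2H$.

*If an exact cover $T$ exists.* Take $\theta=1-a(T)$, which lies in $(1/2,2/3]$ because $1\in T$. Prizes and decoys have power density at most $2H/\sqrt L<1/2$, whereas the next triple of $T$ has power density above $1/2$. By Lemma 2.1, the run begins with $T$.

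At this point all prizes and decoys have gain $H/(m+1)+(N-q)\omega$, and prizes are cheaper. Remaining triples have power density at most $(m+2)\omega<L^{-2/3}$, which is below that of a prize. Adding a prize does not change the gains of the other prizes. Hence the run takes all $m+1$ prizes, which fit, and $\mathrm{TUNE}\ge H$.

*If no exact cover exists.* We claim that no run contains a prize. Suppose the first prize is added after $i$ decoys and $j$ triples. Then $i<m$, because $mr+L>b$. Any unused decoy fits, because $N+1+mr\le b$.

The prize and an unused decoy have the same gain on the grid, namely $\frac H{m+1}(\frac m{m+1})^i$. If the $j$ triples leave $y$ points of $U$ uncovered, the decoy's gain exceeds the prize's by
$$wy+(j-q)\omega.$$
Either $j\ge q+1$ or $y\ge1$, so this difference is at least $\omega$. The ratio of the two gains is therefore at least
$$1+\frac\omega{2H}>1+\frac{q+1}L\ge(r/L)^\theta.$$
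GPD thus prefers the decoy, a contradiction.

The decoys together cover grid weight $\alpha_mH$, so $\mathrm{TUNE}\le(\alpha_m+\varepsilon/2)H$. An $(\alpha_m+\varepsilon)$-tuner distinguishes the two cases. □

The cost ratio in this reduction is polynomially large. Hardness persists when costs are almost equal.

**Theorem 2.4.** *Fix $r>1$, $\varepsilon>0$ and $b_0$. Unless P = NP, there is no polynomial-time $(1-1/e+\varepsilon)$-tuner for coverage instances with costs in $[1,r]$ and $b\ge b_0$.*

*Proof.* Feige's reduction [8, Section 5] produces subsets of a universe $U$, each of size $|U|/k$, for which the following cases are NP-hard to distinguish: some $k$ of them partition $U$, or every $k$ of them cover at most $(1-1/e+\varepsilon/2)|U|$ points. We may assume $k\ge b_0$, since smaller $k$ can be handled by enumeration.

Give each point weight $k/|U|$, set $b=k+1/2$, and apply Lemma 2.1 with $\eta<\min\{r-1,\varepsilon/2\}$. In the first case $\mathrm{TUNE}\ge k$. In the second, every feasible set has value less than $(1-1/e+\varepsilon)k$. □

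**Corollary 2.5.** *Unless P = NP, the supremum of polynomial-time tuning ratios for $\lfloor b/r\rfloor=m$ is $1-1/e-\Theta(1/m)$. For $m=1$ it lies in $[\beta^\star,1/2]$.*

*Proof.* The upper bound is $\alpha_m=1-1/e-\Theta(1/m)$. For the lower bound, every element fits until more than $b-r$ has been spent. The classical analysis of density greedy [14] therefore gives $f(G(1))\ge(1-e^{-(1-1/m)})f(OPT)$, where $OPT$ is an optimal solution. Also, $G(0)$ contains a best feasible singleton, so the better endpoint has value at least $\beta^\star f(OPT)$ by [5]. Finally, $f(OPT)\ge\mathrm{TUNE}$. □

### 2.2 Learning the Exponent

Fix $n,r,b$ and consider instances scaled so that $f(V)\le1$. An *$\varepsilon$-learner* receives independent instances from an arbitrary unknown distribution. With probability at least $0.99$, it must return an exponent whose expected value $\mathbb E f(G(\theta))$ is within $\varepsilon$ of the best.

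We use two standard facts. A class of $[0,1]$-valued functions of pseudo-dimension $d$ can be learned from $O(d/\varepsilon^2)$ samples [11]. Agnostically learning a class of VC dimension $d$ to excess error $\varepsilon<1/64$, with this confidence, requires $\Omega(d/\varepsilon^2)$ samples [1, Theorem 5.2].

**Theorem 2.6.** *Let $r>1$, let $b$ be a non-integer with $3\le k\le n/3$, and let $\varepsilon<10^{-4}$. The sample complexity of $\varepsilon$-learning the exponent is $\Theta(k\log(n/k)/\varepsilon^2)$. The lower bound holds for coverage functions with one fixed cost vector.*

*Proof.* The upper bound follows the argument of [9]. A run can change only where the power densities of two elements cross, at some set of size less than $k$. Each instance has at most $Q=n^2(en/k)^k$ such exponents. Shattering $d$ instances requires $2^d\le2dQ+1$, so $d=O(k\log(n/k))$.

For the lower bound, let
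$$s=\lfloor k/3\rfloor,\qquad p=k-2s,\qquad\ell=\lfloor\log_2(n/k-1)\rfloor,\qquad\delta=1/(16s).$$
Let $W$ consist of $p$ blocks of $2^\ell$ *readers*, labeled within each block by the $\ell$-bit strings. Add unit-cost elements $x_j,y_j,y'_j$ for $j\le s$, and pad to $n$ elements with worthless unit-cost elements.

Given a block $B$ and a subset $Z\subset B$, define $f_0$ by the following points.

- Each block other than $B$ has one point of weight 1, covered by all its readers.
- A point of weight $7/8$ is covered by all of $B$, and a point of weight $1/8$ by all of $B\setminus Z$.
- For each $j$, a point of weight $2\delta$ is covered by $x_j$ and by all of $Z$.
- Each of $y_j,y'_j$ has a private point of weight $1/4+\delta$, and shares a separate point of weight $1/4$ with $x_j$.

Every reader has value 1. Perturb the values and costs of $W$ as in Lemma 2.1, with $\eta\le\min\{\varepsilon,r-1,b-k\}$. Then $f(V)\le k$, and every run has exactly $k$ steps.

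While only readers have been chosen, a reader in an untouched block has power density at least $1/(1+\eta)$. A reader in a touched block has power density at most $1/8+\eta$, and a non-reader at most $5/8$. The first $p$ steps therefore select one reader per block. The resulting set $R(\theta)$ does not depend on $B$ or $Z$. By Lemma 2.1, every choice of one reader per block occurs. Concatenating the labels of $R(\theta)$ gives a string $h_\theta$ that ranges over all of $\{0,1\}^{p\ell}$.

Now consider the last $2s$ steps. If $R(\theta)$ meets $Z$, GPD takes all the $y_j,y'_j$ and gains $s(1+2\delta)$. Otherwise it takes all the $x_j$ and then $s$ of the $y_j,y'_j$, gaining $s(3/4+3\delta)$.

A position $i$ of $h_\theta$ specifies a block $B$ and a label bit. Map a labeled example $(i,z)$, with $z\in\{0,1\}$, to the instance in which $Z$ consists of the readers of $B$ whose bit equals $z$. After scaling by $1/k$, the value of $G(\theta)$ is
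$$\text{constant}+\gamma\cdot\mathbf 1[h_\theta(i)=z]+\eta g(R(\theta))/k,\qquad\gamma=\frac{s(1/4-\delta)}k\ge\frac3{80}.$$

An $\varepsilon$-learner thus agnostically learns the class $\{0,1\}^{p\ell}$ to excess error $2\varepsilon/\gamma\le54\varepsilon<1/64$. This class has VC dimension $p\ell=\Omega(k\log(n/k))$. □

### 2.3 Exact Tuning under Perturbed Costs

Call a random instance *$\kappa$-smooth* if $f$ and $b$ are fixed and $c(u)=r^{\zeta_u}$, where the $\zeta_u\in[0,1]$ are independent and have densities at most $\kappa$. The objective is not perturbed. GPD maximizes the score
$$s_\theta(u\mid S):=\log_rf(u\mid S)-\theta\zeta_u.$$
Fix $\theta_0\in(0,1/2]$ and write $\Lambda:=\ln(1/\theta_0)$.

**Lemma 2.7.** *In a $\kappa$-smooth instance, for $0<\theta<\theta'$, the runs at $\theta$ and $\theta'$ differ with probability at most $nk\kappa(\theta'-\theta)/\theta$.*

*Proof.* Suppose they differ. After a common prefix $S$ of length $t<k$, the first run takes some $u$ and the second takes some $v\ne u$. Both gains are positive, since otherwise all fitting elements would have zero gain and the runs would make the same choice.

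Consider the run at $\theta$ on $V\setminus\{u\}$. Its first $t$ elements also form $S$. Since $v$ fits, it takes another element, whose score $M$ is finite and satisfies $s_\theta(v\mid S)\le M\le s_\theta(u\mid S)$. Moreover,
$$s_\theta(u\mid S)-(\theta'-\theta)\le s_{\theta'}(u\mid S)\le s_{\theta'}(v\mid S)\le s_\theta(v\mid S)\le M.$$
Hence $M\le\log_rf(u\mid S)-\theta\zeta_u\le M+\theta'-\theta$.

For fixed $u$ and $t$, the run on $V\setminus\{u\}$ determines $S$ and $M$ without reference to $\zeta_u$. Given the other costs, $\zeta_u$ must therefore lie in a fixed interval of length $(\theta'-\theta)/\theta$. A union bound over $(u,t)$ completes the proof. □

**Theorem 2.8.** *In a $\kappa$-smooth instance, the expected number of distinct runs over $\theta\in[\theta_0,1]$ is at most $1+nk\kappa\Lambda$.*

*Proof.* The exponents producing a given run form an interval, defined by linear comparisons between each chosen element and its competitors. Each unordered pair of elements occurs in at most one of these comparisons.

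Almost surely the $\zeta_u$ are distinct. If the interval is then a single positive point, comparisons for two different pairs are tight there. Eliminating $\theta$ gives one of finitely many nontrivial linear equations in $\zeta$, an event of probability zero.

Thus, almost surely, every run appears on the grid $\{\theta_0e^{i\Lambda/J}:0\le i\le J\}$ for all large $J$. By Lemma 2.7, the expected number of runs on this grid is at most $1+nk\kappa J(e^{\Lambda/J}-1)$. Let $J\to\infty$ and apply Fatou's lemma. □

**Algorithm 2** Exact Tuning

```
Input: θ₀
1: R ← [θ₀, 1]
2: while R ≠ ∅ do
3:     choose θ ∈ R and execute GPD(θ)
4:     from the observed gains, compute the interval I of exponents with this run
5:     R ← R \ I
6: return the best exponent tried and its output
```

**Corollary 2.9.** *The following hold for $\kappa$-smooth instances.*

1. *Algorithm 2 finds a best exponent in $[\theta_0,1]$ with $O(n^2k^2\kappa\Lambda)$ expected value queries.*
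2. *If $f$ is integer-valued and $f(V)\le F$, a best exponent in $[0,1]$ can be found with $O(n^2k^2\kappa\log(2+F\ln r))$ expected value queries.*
3. *For any mixture of such instances with $f(V)\le1$, learning to within $\varepsilon$ of the best exponent in $[\theta_0,1]$ takes $O(\varepsilon^{-2}\log(2+nk\kappa\Lambda/\varepsilon))$ samples.*

*Proof.* For (1), each iteration finds a new run and uses $O(nk)$ queries.

For (2), the natural logarithms of distinct positive gains differ by at least $1/F$. Hence the run is constant for $0<\theta<1/(F\ln r)$. Take $\theta_0=\min\{1/2,1/(2F\ln r)\}$ and also try $\theta=0$.

For (3), use a geometric grid of ratio $1+\varepsilon/(2nk\kappa)$. By Lemma 2.7, restricting to this grid loses at most $\varepsilon/2$. By Hoeffding's inequality and a union bound, the samples estimate the values of all its $O(nk\kappa\Lambda/\varepsilon)$ points within $\varepsilon/4$. □

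All four factors in Theorem 2.8 are needed simultaneously.

**Theorem 2.10.** *There is an absolute constant $C$ with the following property. Suppose $\kappa\ge2$, $C\ln(n\kappa\Lambda)\le k\le n/2$ with $k\geq 1$, and $1<r<\min\{1+1/(8n),\,b/k\}$. Then some $\kappa$-smooth instance has $\Omega(nk\kappa\Lambda)$ distinct outputs over $[\theta_0,1]$ in expectation.*

*Proof.* Put $D=\lfloor k/2\rfloor$, $\nu=\lfloor n/2\rfloor-D\ge D$ and $\sigma=1/\kappa$. The ground set consists of groups $A,B$ of size $\nu$ each, *markers* $(i,0),(i,1)$ for $i\le D$, and at most one further element. Draw independent $x_u$ uniformly from $[0,\sigma]$. Set $\zeta_u=1-\sigma+x_u$ on $B$, and $\zeta_u=x_u$ elsewhere. The feasible sets are exactly those of size at most $k$.

*Step 1: GPD can execute any threshold strategy.* Assign a threshold $\lambda(h)\in[0,1]$ to every binary string $h$ of length less than $D$. For $|h|\le D$, an *$h$-state* consists of the markers $(i,h_i)$ for $i\le|h|$, one element of $A$ for each zero of $h$, and one element of $B$ for each one.

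Define $f(S)=\sum_{j<|S|}(n-j)+\Delta(S)$, where $j$ starts at 0 and $\Delta$ is given as follows.

- On a state, or a state plus one element of $A$, set $\Delta=0$.
- On an $h$-state plus one element of $B$, with $|h|<D$, set $\Delta=(n-2|h|)(r^{\lambda(h)}-1)$.
- On every other set, set $\Delta=-1/8$.

The markers and the counts in $A,B$ identify the case, so $\Delta$ is well defined. The first term of $f$ has gains at least 1 and second differences $-1$. Since $|\Delta|\le1/8$, the function $f$ is monotone and submodular.

Because $n(r-1)<1/8$, no cost difference can offset a gain deficit of $1/8$. At an $h$-state, GPD therefore takes the cheapest remaining $u\in A$ or the cheapest remaining $v\in B$. Ties aside, it takes $v$ exactly when
$$\theta(\zeta_v-\zeta_u)<\lambda(h).$$
It then takes the marker recording that decision, since every other element has gain smaller by $1/8$. A run thus produces a *history* of $D$ decisions. Its output contains their markers and at most one other marker, so at most two histories share an output.

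*Step 2: a good event.* Let $y=\sigma D/(16\nu)\le1/32$. Call $u\in A\cup B$ *low* if $x_u\le y$. Each group has $D/16$ low elements in expectation. The expected number of $u\in A\cup B$ with $x_u\le2y$ is $D/4$. For large $C$, Chebyshev's and Markov's inequalities show that, with probability at least $1/2$:

- each group has at least $D/32$ low elements;
- at most $D$ elements of $A\cup B$ have $x_u\le2y$;
- the differences $x_v-x_u$, for $u\in A$ and $v\in B$, are distinct.

Assume this event.

*Step 3: the strategy.* Place $J=\lfloor\Lambda/(12y)\rfloor$ consecutive windows in $[\theta_0,1]$, each of length $12y$ in $\ln\theta$. We have $\Lambda/(24y)\le J\le n\kappa\Lambda$.

The strategy first searches for the window containing $\theta$ by bisection. It compares $\theta$ with a boundary $\beta$ by setting $\lambda=(1-\sigma)\beta$. For large $C$, this takes at most $\lceil\log_2J\rceil\le D/64$ decisions. All later decisions use $\lambda=(1-\sigma)\tau$, where $\tau$ is the geometric center of the window found.

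The search compares only low elements, for which
$$\frac{\zeta_v-\zeta_u}{1-\sigma}\in[1-2y,1+2y]\subset(e^{-3y},e^{3y}).$$
Consequently, for each center $\tau$, all $\theta$ with $|\ln(\theta/\tau)|\le3y$ reach that window through the same decisions.

As $\theta$ varies over this range, the shift $z=(1-\sigma)(\tau/\theta-1)$ takes every value in $[-y,y]$. After the search, GPD selects the remaining elements of $A\cup B$ in increasing order of the keys $x_u+z$ for $u\in A$ and $x_v$ for $v\in B$. When $|z|\le y$, any element preceding a low element has $x\le2y$. Hence all low elements are selected within the $D$ decisions.

At least $D/64$ low elements of each group survive the search. Each surviving pair $(u,v)\in A\times B$ changes order at its own shift $z=x_v-x_u$. Every window therefore contributes at least $(D/64)^2$ histories, and different windows contribute different ones. The expected number of outputs is at least
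$$\tfrac14J(D/64)^2=\Omega(\nu D\kappa\Lambda)=\Omega(nk\kappa\Lambda).\qquad\square$$

## 3 Conclusion

For submodular objectives, the exponent of GPD can encode an entire solution. As a result, tuning it has a worse polynomial-time ratio than SMK itself unless P = NP, and learning it can require a number of samples linear in $n$. These effects need finely specified costs. Under independent cost noise, the number of runs on $[\theta_0,1]$ is polynomial in expectation, and all of them can be enumerated.

Our results are theoretical, and we report no experiments. We have not determined the exact tuning ratio for a fixed $m=\lfloor b/r\rfloor$. For $m=1$, it remains between $\beta^\star\approx0.42944$ and $1/2$.
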